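\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mass}{\mathrm{mass}}

\begin{document}

\title{The cost of distinguishing keys in order:\\
monotone minimal perfect hashing\\ of sparse sets up to $o(n)$ bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prefix tree of $n$ keys tells the rank of each of them. For random hash values, about 2.33275 bits per key suffice for this task. For arbitrary keys from a universe of size $u$ the task is called monotone minimal perfect hashing, and its cost has been known only up to a constant factor. We determine it up to $o(n)$ bits: if $u/n\to\infty$ and $\lg\lg(u/n)=o(n)$, the optimum is
$$n\left(\lg\lg\lg(u/n)-1+o(1)\right)\ \textrm{bits}.$$
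More generally, sets of sufficiently long keys whose minimal prefix tree has at most $\sigma$ nodes per key cost $\lg\lg\sigma-1+o(1)$ bits per key in the worst case, when $\sigma\to\infty$ and $\lg\sigma=o(n)$. The lower bound holds for expected length and allows free shared randomness. The upper bound is attained on a word RAM with $w$-bit keys and words, with query time $O(\lg w)$ and $O(w^2\lg w)$ additional bits.
\end{abstract}

\section{Introduction}

Choosing $n$ keys from a universe of size $u$ takes $\lg\binom{u}{n}$ bits ($\lg\equiv\log_2$), which is about $\lg(u/n)$ per key. Much less is needed if we are only asked about keys from the set and only have to tell them apart. Numbering them $0,\dots,n-1$ in an order of our own choice is minimal perfect hashing. For large universes its cost has been known since the 1980s: $\lg e\approx1.4427$ bits per key \cite{Meh,FK}.

A prefix tree does more, because it numbers the keys in sorted order. Duda \cite{Duda} studied this cost of distinguishability for keys which are random hash values. He found that about 2.33275 bits per key suffice if we keep the branching nodes and the lengths of the paths between them. Those paths are short for random keys: there are only about 0.44 nodes of degree one per key. For other keys the paths may be long, and storing their lengths is then wasteful. For example, two $w$-bit keys may branch at any of $w$ depths, so their tree takes $\lg w$ bits. Yet a random function into $\{0,1\}$ gives both of them the correct rank with probability $1/4$, so it is enough to store the number of the first such function on a public list.

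We ask for the optimal cost of ranks when the keys are arbitrary. This is \emph{monotone minimal perfect hashing}. Belazzougui, Boldi, Pagh and Vigna \cite{BBPV} achieved $O(n\lg\lg\lg u)$ bits with query time $O(\lg\lg u)$. Assadi, Farach-Colton and Kuszmaul \cite{AFK} proved that this order of space is necessary, and Kosolobov \cite{Kos} extended the result to $\Theta(n\min\{\lg\lg\lg\frac un,\lg n\})$. These bounds leave a constant factor open. We will find both the leading term and the linear term.\\

Keys are strings from $\{0,1\}^w$ in lexicographic order. The \emph{rank} of $x\in S$ is the number of smaller keys in $S$. The \emph{minimal prefix tree} of $S$ consists of the prefixes shared by at least two keys, together with the shortest unshared prefix of each key. A node is \emph{branching} if it has two children.

A \emph{scheme} for a family of sets encodes each set $S$ as a bit string. Given this string and any $x\in S$, the decoder must return the rank of $x$. For $x\notin S$ it may return anything. Both sides know the family and may read a common random tape free of charge, and the answers must be correct with probability one. The \emph{cost} of the scheme is the maximum over $S$ of the expected length of the string. Let $R(n,u)$ be the infimum of costs for all $n$-element subsets of $\{0,\dots,u-1\}$. Let $R(n,w,\sigma)$ be the infimum for the $n$-element subsets of $\{0,1\}^w$ whose minimal prefix tree has at most $\sigma n$ nodes. All constants in $O(\cdot)$ are absolute.

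\begin{theorem}\label{main}
Let $n\ge2$, let $\sigma$ exceed a suitable absolute constant, and let $w\ge\lg n+\sigma/2$. With $\ell=\lg\sigma$,
\begin{equation}\label{bounds}
-O\!\left(\frac{n\lg^2\ell}{\ell}+\ell\right)\ \le\ R(n,w,\sigma)-n(\lg\ell-1)\ \le\ O\!\left(\frac{n\lg\ell}{\ell^{1/4}}+\ell\right).
\end{equation}
The same bounds hold for $R(n,u)$ with $\ell=\lg\lg(u/n)$, once $u/n$ exceeds a suitable absolute constant. In particular, if $u/n\to\infty$ and $\lg\lg(u/n)=o(n)$, then
$$R(n,u)=n\left(\lg\lg\lg(u/n)-1+o(1)\right).$$
\end{theorem}

The optimal space can be combined with the query time of \cite{BBPV}.

\begin{theorem}\label{ram}
Let $n,w,\sigma$ and $\ell=\lg\sigma$ be as in Theorem \ref{main}. Consider a RAM with $w$-bit words, multiplication and division. Any set of $n$ keys from $\{0,1\}^w$ whose minimal prefix tree has at most $\sigma n$ nodes can be encoded, in expected time $nw^{O(1)}$, into
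$$n(\lg\ell-1)+O\!\left(n\ell^{-1/4}\lg\ell+w^2\lg w\right)\ \textrm{bits},$$
so that the rank of any of its keys is found in worst-case time $O(\lg w)$. No free random tape is used.
\end{theorem}

Here is the origin of the term $-1$. If a key knows that it belongs to a certain group of $r$ keys, its rank in the group can be stored as a label of $\lg r$ bits. To divide the group we need to know a depth at which it branches, and a depth costs $\ell$ bits. But once one depth is stored, all its roundings to multiples of powers of two are almost free. We will see that these divide the group at least as well as cutting off a half, then a quarter, and so on. This saves $r+r/2+r/4+\dots=2r$ bits of labels. So a depth pays for itself from $r=\ell/2$ on, where a label takes $\lg\ell-1$ bits.

Section \ref{low} constructs a random tree for which no method does asymptotically better. Sections \ref{tools}--\ref{whole} give the encoding. Section \ref{comp} passes to sets of integers and compares the methods with earlier ones. Table \ref{tb} collects the costs.

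\section{Random prefix tree with hidden depths}\label{low}

When the stored string and the tape are fixed, the decoder is a function $f$ from keys to integers. As in \cite{AFK}, we look for a random set which every $f$ ranks correctly with small probability. For $m$ keys, a random function into $\{0,\dots,m-1\}$ succeeds with probability $m^{-m}$. We show that this is best possible up to a constant factor as soon as $\lg w$ slightly exceeds $2m$. The tree will be balanced, and the depth of a node with $\mu$ leaves below it will contain about $\mu$ new random bits.

\begin{lemma}\label{hard}
For every $m\ge1$ there is an integer $W\geq 0$ with
$$\lg(W+1)\le2m+11\lceil\lg m\rceil^2$$
and the following property. For every $w\ge W$ there are random keys $x_0<\dots<x_{m-1}$ in $\{0,1\}^w$, with distinct prefixes of length $W$, such that every function $f$ satisfies
$$\Pr\left(f(x_i)=i\ \textrm{for all}\ i\right)\le e^2m^{-m}.$$
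\end{lemma}

\begin{proof}
For $m=1$ take $W=0$. Let $m\ge2$ and $h=\lceil\lg m\rceil$.

\emph{The distribution.} Take the binary tree $T$ with $m$ leaves in which every internal node divides its leaves as evenly as possible. It has height $h$. A node $a$ on level $j$ has $\mu_a\le\lceil m/2^j\rceil$ leaves below it, where the root has level 0. Put $W_h=0$, and for $j<h$
$$N_j=4m^7\,2^{\lceil m/2^j\rceil},\qquad W_j=N_j(W_{j+1}+1).$$
Let $W=W_0$. Since $W_j+1\le2N_j(W_{j+1}+1)$,
$$\lg(W+1)\le\sum_{j<h}\left(m/2^j+4+7\lg m\right)\le2m+11h^2.$$
We also write $N_a=N_j$ for an internal node $a$ on level $j$.

Each node $a$ of $T$ receives two strings, a start $s_a$ and a position $p_a$. The start of the root is empty. For an internal node on level $j$, choose $\tau$ uniformly from $\{0,\dots,N_j-1\}$ and obtain $p_a$ by appending $\tau(W_{j+1}+1)$ random bits to $s_a$. The two children get the starts $p_a0$ and $p_a1$. For the leaf number $i$, counted from the left, put $p_i=s_i$ and extend $p_i$ by random bits to the key $x_i$. All choices are independent. By induction $|s_a|+W_j\le W$ on level $j$. So the keys are well defined, increasing, and distinct within their first $W$ bits.

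\emph{Variance.} Fix $f$. For a string $v$, let $\phi_i(v)$ be the fraction of the $w$-bit extensions $x$ of $v$ with $f(x)=i$. The vector $\phi(v)=(\phi_0(v),\dots,\phi_{m-1}(v))$ is nonnegative and has sum at most 1. The probability we want to bound is $\E\prod_i\phi_i(p_i)$.

Let $U_k$ be a uniform string of $k$ bits. Since $\phi(v)=\E\,\phi(vU_k)$, in the Euclidean norm we have
$$V(v,k):=\E\|\phi(vU_k)-\phi(v)\|^2=\E\|\phi(vU_k)\|^2-\|\phi(v)\|^2 .$$
This quantity lies in $[0,1]$ and is nondecreasing in $k$. For an internal node $a$ on level $j$ define
$$\beta_a=V(s_a,W_j),\qquad\alpha_a=V(p_a,W_{j+1}+1).$$
The $N_j$ values of $\tau$ correspond to consecutive windows of depths, so the sum over $\tau$ telescopes:
\begin{equation}\label{tele}
\E(\alpha_a\mid s_a)=\beta_a/N_a.
\end{equation}
Now fix $p_a$ and let $c$ be a child of $a$. The string $s_c$ is one of two equally likely one-bit extensions of $p_a$. Hence
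\begin{equation}\label{child}
\E\|\phi(s_cU_k)-\phi(p_a)\|^2\le2\alpha_a\qquad\textrm{for}\ 0\le k\le W_{j+1}.
\end{equation}
The mean minimizes the mean squared distance, so $\beta_c\le2\alpha_a$ when $c$ is internal.

Say that the edge from $a$ to $c$ \emph{jumps} if $\|\phi(p_c)-\phi(p_a)\|>m^{-3}$. Given its length, $p_c$ is distributed as $s_cU_k$ for some $k\le W_{j+1}$. By (\ref{child}) and Markov's inequality, the edge jumps with probability at most $2m^6\alpha_a$, given $p_a$.

\emph{Probability of a pattern of jumps.} Let $K$ be the set of internal nodes whose subtree contains a jumping edge. It is closed under taking ancestors. We claim that every set $K_0$ of internal nodes with this property satisfies
\begin{equation}\label{pattern}
\Pr(K=K_0)\le\prod_{a\in K_0}\frac{4m^6}{N_a}.
\end{equation}
This is clear for empty $K_0$. Otherwise call a node of $K_0$ lowest if it has no child in $K_0$. For $a\in K_0$, let $G_a$ be the event that each lowest node in the subtree of $a$ has a jumping edge to one of its children. Let $\pi_a$ be the part of the product in (\ref{pattern}) which comes from this subtree. We prove from the bottom up that $\Pr(G_a\mid s_a)\le\beta_a\pi_a$.

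If $a$ is lowest, then $\Pr(G_a\mid p_a)\le4m^6\alpha_a=\alpha_aN_a\pi_a$. Otherwise let $c$ run over the one or two children of $a$ in $K_0$. Their subtrees are independent given $p_a$, and $\beta_c\le\min(1,2\alpha_a)$. Therefore
$$\Pr(G_a\mid p_a)\le\prod_c\beta_c\pi_c\le2\alpha_a\prod_c\pi_c\le\alpha_aN_a\pi_a.$$
In both cases (\ref{tele}) completes the step. The event $K=K_0$ implies $G_a$ for the root, and $\beta_a\le1$, which gives (\ref{pattern}).

\emph{Summation.} Suppose $K=K_0$. Removing $K_0$ from $T$ leaves subtrees without jumps, possibly single leaves. Consider one of them, with root $c$ and $\mu=\mu_c$ leaves. Its leaves satisfy $\phi_i(p_i)\le\phi_i(p_c)+h/m^3$. By the inequality between the arithmetic and geometric means,
$$\prod_{i\ \mathrm{below}\ c}\phi_i(p_i)\le\left(\frac{1+\mu h/m^3}{\mu}\right)^{\mu}\le\mu^{-\mu}\exp(\mu^2h/m^3).$$
Over all these subtrees, the exponential factors multiply to at most $\exp(h/m)\le e$. Also $(y+y')^{y+y'}\le2^{y+y'}y^y(y')^{y'}$ for $y,y'>0$. Applying this at each node of $K_0$ gives
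$$\prod_i\phi_i(p_i)\le e\prod_c\mu_c^{-\mu_c}\le e\,m^{-m}\prod_{a\in K_0}2^{\mu_a}.$$
Finally, $4m^62^{\mu_a}/N_a\le1/m$, and $T$ has $m-1$ internal nodes. So (\ref{pattern}) yields
\[\E\prod_i\phi_i(p_i)\le e\,m^{-m}\sum_{K_0}m^{-|K_0|}\le e\,m^{-m}(1+1/m)^{m-1}\le e^2m^{-m}.\qedhere\]
\end{proof}

\begin{proof}[Proof of the lower bound in (\ref{bounds})]
Let $m$ be the largest integer with $2m+11\lceil\lg m\rceil^2\le\ell-2$. Then $m=\ell/2-O(\lg^2\ell)$, and Lemma \ref{hard} gives $W+1\le\sigma/4$ for any number of keys up to $m$.

Form $g=\lceil n/m\rceil$ groups of $m$ keys, except that the last has $r\le m$ keys. Give the groups distinct prefixes of length $\lceil\lg g\rceil$. Draw the remaining bits by Lemma \ref{hard}, independently for each group. There is room for this because $w\ge\lg n+\sigma/2$. The minimal prefix tree has fewer than $4g$ nodes of depth at most $\lceil\lg g\rceil$, and each key adds at most $\sigma/4$ deeper nodes. So the set belongs to our family.

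Fix the random tape. Any given stored string ranks the set correctly with probability at most $2^{-Q}$, where
$$Q=(n-r)\lg m+r\lg r-2g\lg e\ \ge\ n\lg m-m-3g.$$
Fewer than $2^{Q-y+1}$ strings have length at most $Q-y$. Hence the encoding is that short with probability at most $2^{1-y}$, and its expected length is at least
$$Q-\int_0^\infty\min(1,2^{1-y})\,dy\ \geq\ Q-3.$$
The same bound holds after averaging over the tape, and therefore for some fixed set. It remains to substitute $g\le n/m+1$ and $\lg m=\lg\ell-1-O(\lg^2\ell/\ell)$.
\end{proof}

\section{Labels and prefix tests}\label{tools}

The encoding uses three sizes of sets:
$$t=\ell^{3/4},\qquad B=\ell/2,\qquad b=\ell^{5/4}.$$
Our aim is $\lg B$ bits per key. As $\sigma$ is large and $w\ge\sigma/2$, we have $8t\le B\le b\le w^2$ and $\ell=O(\lg w)$. Unless a field has a known length, an integer $y\geq 0$ is written in the self-delimiting Elias code of $O(\lg(y+2))$ bits. An \emph{operation} is an arithmetic operation on $O(w)$-bit integers or the reading of one field.

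Fix a prime $P$ between $2^{2w}$ and $2^{2w+1}$, and read strings as numbers in $\F_P$. A \emph{seed} is a pair of independent uniformly random polynomials over $\F_P$: $g_1$ of degree at most 1 and $g_2$ of degree less than $\lceil B\rceil$. The tape provides an infinite list of independent seeds. In both lemmas below a seed is good with probability at least $1/4$. We store the number of the first good seed, which takes $O(1)$ bits in expectation.

Small sets are handled by storing the ranks as labels. We use the linear equations of Dietzfelbinger and Pagh \cite{DP} and Porat \cite{Por}.

\begin{lemma}[labels]\label{labels}
The ranks in a set of $\mu$ keys, $1\le\mu\le B$, can be stored in an expected
$$\mu\lg\max(\mu,t)+O(\mu\ell^{-1/4}+\lg\ell)$$
bits. A query takes $O(\ell)$ operations, and the record can be skipped in $O(1)$ operations.
\end{lemma}

\begin{proof}
Let $q$ be the least prime with $q\ge\max(\mu,t)$. For every large $y$ there is a prime in $[y,y+y^{2/3}]$ \cite{Ing}. So $\lg q\le\lg\max(\mu,t)+O(t^{-1/3})$, and $t^{-1/3}=\ell^{-1/4}$.

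Assign to a key $x$ the vector in $\F_q^\mu$ formed by the lowest $\mu$ digits of $g_2(x)$ in base $q$. The $\mu$ vectors are independent. Their joint distribution is within total variation distance $\mu q^\mu/P<0.01$ of uniform, since $q^\mu\le\ell^{\ell}$ and $P>2^\sigma$. A uniform square matrix over $\F_q$ is invertible with probability at least $\prod_{i\ge1}(1-2^{-i})>0.28$. So with probability at least $1/4$ there is $z\in\F_q^\mu$ whose scalar product with the vector of each key is the rank of that key. Store $\mu$, $q$, the seed number, the number $\lceil\mu\lg q\rceil$, and $z$ as one integer of that many bits.
\end{proof}

Larger sets are divided by asking whether a key starts with a given string. As in \cite{BBPV}, a short signature replaces the string.

\begin{lemma}[prefix test]\label{test}
Let $A$ be a set of $\mu\geq 1$ keys, let $p$ be a string whose length is known to the decoder, and let $A'$ consist of the keys of $A$ which start with $p$. There is a record of expected length $O(\lg(\mu+1))$ with which $O(1)$ operations decide whether a given $x\in A$ lies in $A'$, and convert its rank in $A'$ or in $A\setminus A'$ to its rank in $A$.
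\end{lemma}

\begin{proof}
The signature of a string $v$ of length $|p|$ is $g_1(v)\bmod2\mu$. For $v\ne p$, the two signatures agree with probability at most $1/(2\mu)+1/P$. Hence with probability at least $1/4$ no key of $A\setminus A'$ has a prefix of this length with the signature of $p$. Store $\mu$, the seed number, the signature of $p$, the size $|A'|$, and the number $r_0$ of keys preceding $A'$.

The keys of $A'$ are consecutive in $A$. So a rank $r$ in $A'$ becomes $r_0+r$. A rank $r$ in $A\setminus A'$ is unchanged if $r<r_0$, and becomes $r+|A'|$ otherwise.
\end{proof}

Thus the expensive part of a test is the depth $|p|$, which Lemma \ref{test} does not store.

\section{The gain from storing one depth}\label{gain}

We will write only a few depths in full, and call them \emph{anchors}. Other depths will be ends of dyadic intervals $[i2^j,(i+1)2^j)$ containing an anchor. Such a depth is specified by the number of the anchor, the exponent $j$, and one bit for the side.

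We first choose the anchors. Suppose that each of $m$ keys has an integer value in $[0,2^\lambda)$. The \emph{mass} of an interval $I$ of integers is the number of keys with value in $I$. Its \emph{capacity} is
$$\kappa(I)=\begin{cases}t&\textrm{if $I$ is a single point,}\\ \max(\mass(I),t)&\textrm{otherwise.}\end{cases}$$
Later, a key with value in $I$ will need a label of about $\lg\kappa(I)$ bits. The next lemma says that each anchor saves nearly the $\ell$ bits it costs.

\begin{lemma}\label{anchors}
If $m>B$, there are $k\le m/B$ anchors and a partition of $[0,2^\lambda)$ into at most $5m/t$ intervals of capacity at most $B$, such that each end of each interval is an end of a dyadic interval containing an anchor, and
\begin{equation}\label{saving}
\sum_I\mass(I)\lg\kappa(I)\ \le\ m\lg B-k(\ell-16t).
\end{equation}
\end{lemma}

\begin{proof}
Call a dyadic interval heavy if its mass exceeds $B$. Let $J_1,\dots,J_k$ be the minimal heavy intervals. They are disjoint, so $1\le k\le m/B$. Starting from each of them, repeatedly pass to a half of larger mass and discard the other half. Stop on reaching a single point or mass at most $8t$, and put an anchor in this final interval.

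The initial partition consists of the final intervals, the discarded halves, and the maximal non-heavy dyadic intervals outside $J_1,\dots,J_k$. An interval of the last kind has a heavy parent which is not minimal. Its sibling is then heavy and contains an anchor. So every part contains an anchor or has a sibling which does, and its ends are of the required form. Every part is non-heavy or a single point, so it has capacity at most $B$.

Keys outside $J_1,\dots,J_k$ contribute at most $\lg B$ each to the sum. To prove (\ref{saving}), we show that a minimal heavy interval $J$ of mass $r$ contributes at most $r\lg B-\ell+16t$. If $J$ is a single point, it contributes $r\lg t\le r\lg B-3r\le r\lg B-\ell$.

Otherwise neither half of $J$ is heavy, so $B<r\le2B$. Put $\Psi(\rho)=\rho\lg(\rho/4)$. Consider a step which starts from mass $\rho>8t$ and discards mass $\mu\le\rho/2$. We claim that
\begin{equation}\label{step}
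\mu\lg\max(\mu,t)\le\Psi(\rho)-\Psi(\rho-\mu).
\end{equation}
If $\mu<t$, the right side is at least $\mu\lg(\rho/4)\ge\mu\lg t$. If $\mu\ge t$, the right side minus the left side equals $\rho H(\mu/\rho)-2\mu$, where $H$ is the binary entropy. This is nonnegative, since concavity gives $H(y)\ge2y$ on $[0,1/2]$.

The final interval has mass $\rho>4t$. If it is a single point, it contributes $\rho\lg t\le\Psi(\rho)$. If not, then $\rho\le8t$ and it contributes $\rho\lg\rho\le\Psi(\rho)+16t$. Summing (\ref{step}) shows that $J$ contributes at most $\Psi(r)+16t$. The function
$$\Psi(r)-r\lg B=r\left(\lg(r/B)-2\right)$$
is convex, and it equals $-2B=-\ell$ both at $r=B$ and at $r=2B$. So it is at most $-\ell$ in between, which proves (\ref{saving}).

It remains to reduce the number of parts. Scan each maximal run of consecutive parts of mass at most $t/2$ and merge them, closing an interval whenever its mass exceeds $t/2$. The merged intervals have mass at most $t$. Their keys had capacity $t$ before and still do, so the sum is unchanged. At most $2m/t$ of the resulting intervals have mass above $t/2$. Each of the at most $2m/t+1$ runs leaves at most one other interval. The total is at most $5m/t$.
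\end{proof}

To apply this to a tree we need one more step. A single depth may cross very many branches, and we cannot afford a test for each of them. We therefore test only the branches which carry many keys.

\begin{lemma}[block]\label{block}
Let $A$ be a set of $m\le b$ keys, $m\geq 2$, whose branching nodes have depths in $[d,d+2^\lambda)$. Assume that $d\geq 0$ is known to the decoder and that $\lambda=\ell+\delta$ is an integer with $\delta\ge0$. The ranks in $A$ can be stored in an expected
$$m\lg B+O\!\left(m\ell^{-1/4}\lg\ell+\ell^{1/2}(\delta+1)\right)$$
bits, and a query takes $O(\ell)$ operations.
\end{lemma}

\begin{proof}
For $m\le B$ use Lemma \ref{labels}. Let $m>B$. Call a string \emph{thick} if it is a prefix of more than $t/2$ keys of $A$. There are at most $2m/t$ thick strings of each length. The longest thick prefix of a key is a branching node, because the number of keys drops at the next bit. Let the value of the key be the length of this prefix minus $d$, and apply Lemma \ref{anchors}.

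For each part $I=[y,y')$, call the thick strings of length $d+y$ the \emph{cuts} of $I$. The total number of cuts is at most
\begin{equation}\label{cuts}
(5m/t)(2m/t)\le10m\ell^{-1/4}\le10\ell.
\end{equation}
The \emph{class} of a cut $p$ consists of the keys for which $p$ is the longest cut among their prefixes. For a key with value in $I$, this longest cut is its prefix of length $d+y$. So the classes of the cuts of $I$ partition the keys with value in $I$.

Each of these classes has at most $\kappa(I)$ keys. This is clear unless $I$ is a single point. In that case the class of $p$ consists of the keys whose longest thick prefix is $p$. They pass through children of $p$ which are not thick, so there are at most $t$ of them.

List the cuts with nonempty classes in order of decreasing length. For each cut $p$, store the number of its interval and a prefix test for $p$ on the keys not yet removed. This test selects exactly the class of $p$. Store labels for the class, remove it, and continue. A query runs through the tests until one succeeds and reads its label. It then converts the rank through the tests it has seen, in reverse order. By (\ref{cuts}) this takes $O(\ell)$ operations, as does decoding the anchors and intervals beforehand.

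The expected length is the sum of the following terms.
\begin{itemize}
\item The anchors take $k\lambda=k\ell+O(\ell^{1/4}\delta)$ bits.
\item The main terms of Lemma \ref{labels} add up to at most $m\lg B-k\ell+16tk$ by (\ref{saving}). Here $16tk\le32m\ell^{-1/4}$.
\item The tests, the interval numbers and the error terms of Lemma \ref{labels} take $O(m\ell^{-1/4}\lg\ell)$ bits, by (\ref{cuts}).
\item The numbers $m,\lambda,k$, the lengths of the lists, and the left ends of the intervals take $O(\lg\ell+\delta)$ bits each. There are $O(m/t)$ of them, and $m/t=m\ell^{-3/4}\le\ell^{1/2}$.
\end{itemize}
The two terms $k\ell$ cancel, and the bound follows.
\end{proof}

\section{Encoding of the whole tree and query time}\label{whole}

We now divide the set into blocks. There will be only $O(n/b)$ divisions, so their depths can be written directly.

\begin{proof}[Proof of the upper bound in (\ref{bounds})]
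For a set $A$ of at least two keys, let $d(A)$ be the length of its longest common prefix. Fix a path from this prefix to a deepest branching node of $A$, and let $L(A)$ be the number of nodes on the path. The branching nodes of $A$ have depths in $[d(A),d(A)+L(A))$.

\emph{Buckets.} This step is only needed for fast queries. If $n\ge2w^2$, divide $S$ into buckets of between $w^2$ and $2w^2$ consecutive keys. Store the first keys of the buckets in a y-fast trie, which uses $O(w)$ bits per stored key and finds predecessors in time $O(\lg w)$ \cite{Wil}. For each bucket $A$ also store its size, its first rank, $d(A)$, and the address of its code. This takes $O(n/w)=O(n/\sigma)$ bits.

If $n<2w^2$, let $S$ be the only bucket and store $d(S)<\sigma n$. This takes $O(\ell+\lg n)$ bits, which is within the error term of (\ref{bounds}).

\emph{Splits.} Encode each bucket recursively, with $d(A)$ and $\mu=|A|$ known to the decoder. If $\mu\le b$, call $A$ a block and use Lemma \ref{block} with $d=d(A)$ and $\lambda=\lceil\max(\ell,\lg L(A))\rceil$.

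If $\mu>b$, walk down from the common prefix of $A$, always to a child with at least half of the current keys. Stop at the first string $p$ which is a prefix of at most $2\mu/3$ keys. It divides $A$ into the keys $A'$ starting with $p$ and the rest $A''$. Both have size between $\mu/3$ and $2\mu/3$. Store a prefix test for $p$ and the numbers
$$|p|-d(A),\qquad d(A')-d(A),\qquad d(A'')-d(A),$$
all of which lie in $[0,L(A)]$. Then store the length of the code of $A'$, followed by the codes of $A'$ and $A''$. The length field lets a query skip the first code.

Apart from the two codes, this record has expected length $O(\lg\mu+\lg L(A))$. Only the length field needs an argument. Let $Y$ be the length of the code of $A'$, and let $X$ be its length without the fields of this kind. Then $Y\le X+O(\mu\lg(Y+2))$, so $Y=O(X+\mu^2)$. Since $\mu>\ell$, the bounds above give $\E X\le(\mu L(A))^{O(1)}$. Jensen's inequality now bounds $\E\lg(Y+2)$ as required.

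\emph{Total length of the paths.} Let $\mathcal F$ be a family of pairwise disjoint sets appearing in the recursion. Two of them from the same bucket were separated by a test for some $p$. All nodes on the path of one start with $p$, and no node on the path of the other does. So their paths are disjoint.

A node lying on paths from $r$ different buckets is a common prefix of the two adjacent keys at $r-1$ or more bucket boundaries. There are at most $n/w^2$ boundaries, each with at most $w$ such prefixes. All the paths lie in the minimal prefix tree of $S$. Hence
$$\sum_{A\in\mathcal F}L(A)\le\sigma n+n/w\le2\sigma n.$$
The logarithm is concave and $y\lg(1+2n/y)$ increases with $y$. So for any $M\ge|\mathcal F|$,
\begin{equation}\label{jensen}
\sum_{A\in\mathcal F}\lg\left(1+L(A)/\sigma\right)\le M\lg(1+2n/M).
\end{equation}

\emph{Summation.} For $j\ge0$, consider the split sets with size in $(b(3/2)^j,\,b(3/2)^{j+1}]$. None of them contains another. So they are disjoint, and there are at most $M_j=(2/3)^jn/b$ of them. By (\ref{jensen}) and $\lg L(A)\le\ell+\lg(1+L(A)/\sigma)$, their records take $O(M_j(\ell+j))$ bits. The sum over $j$ is $O(n\ell/b)=O(n\ell^{-1/4})$.

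Each block has at least $b/3$ keys unless it is all of $S$, so there are at most $M=3n/b+1$ blocks. For a block $A$ we have $\delta\le1+\lg(1+L(A)/\sigma)$. By (\ref{jensen}), the sum of $\delta+1$ over the blocks is $O(M\lg\ell)$. Lemma \ref{block} then bounds the total expected length of the blocks by
$$n\lg B+O\!\left(n\ell^{-1/4}\lg\ell+\ell^{1/2}M\lg\ell\right)=n(\lg\ell-1)+O\!\left(n\ell^{-1/4}\lg\ell+\ell\right).$$
Adding the buckets and the splits completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ram}]
We store the seeds. The tests and classes do not depend on the seeds, and there are $O(n)$ of them. With probability at least $0.9$, each finds a good seed among the first $O(\lg n)$. These seeds and the prime $P$ take $O(w\ell\lg n)=O(w^2\lg w)$ bits.

The only fields whose lengths depend on the seeds are the seed numbers and the length fields of the splits. Their expected total length was counted in the error term. By Markov's inequality, it is at most twice its expectation with probability at least $1/2$. We repeat the construction until both conditions hold, which takes $O(1)$ attempts in expectation. Finding $P$ takes expected time $w^{O(1)}$. Each bucket has at most $2w^2$ keys and is processed in time $w^{O(1)}$ per attempt, and the y-fast trie is built in expected time $nw^{O(1)}$.

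A query makes one predecessor search, passes $O(\lg w)$ splits, and makes $O(\ell)=O(\lg w)$ operations in a block. Finally it converts the rank back through the splits and adds the first rank of the bucket. Every field has $O(w)$ bits. An Elias code is read in constant time, because the highest set bit of a word can be found in constant time \cite{FW}. So the query takes time $O(\lg w)$.
\end{proof}

\section{Sets of integers and comparison with earlier bounds}\label{comp}

\begin{proof}[Proof of Theorem \ref{main} for $R(n,u)$]
Put $\sigma=\lg(u/n)+5$, and write the integers with $\lceil\lg u\rceil$ bits. The minimal prefix tree of any $n$ of them has fewer than $4n$ nodes of depth at most $\lceil\lg n\rceil$. Each key adds at most $\lg(u/n)+1$ deeper nodes. Therefore
$$R(n,\lfloor\lg u\rfloor,\sigma)\le R(n,u)\le R(n,\lceil\lg u\rceil,\sigma).$$
For large $u/n$, both key lengths are at least $\lg n+\sigma/2$, so (\ref{bounds}) applies on both sides. Replacing $\lg\lg\sigma$ by $\lg\lg\lg(u/n)$ changes the main term by $O(n/\sigma)$.
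\end{proof}

The same lemmas show how many keys are needed before their order begins to help. Let $u\to\infty$ and $n\sim c\lg\lg u$ for a constant $c>0$. If $c<1/2$, Lemma \ref{hard} applies with $m=n$, and the counting in Section \ref{low} gives $R(n,u)\ge n\lg n-6$. This is essentially the cost of storing arbitrary labels from $\{0,\dots,n-1\}$. If $c>1/2$, apply Lemma \ref{block} to the whole set, with $d=0$ and $\delta=O(1)$. It gives $R(n,u)\le n\lg n-n\lg(2c)+o(n)$. So a linear saving begins exactly at $c=1/2$.\\

The closest lower bounds are those of \cite{AFK,Kos}. We took from them the view of a decoder as a coloring, the use of nested scales of depths, and the product of independent groups. Their distribution for $m$ keys needs $\lg w=\Theta(m^2\lg m)$ and gives $\Omega(\lg m)$ bits per key. Even with the best constant in the last bound, this would be half of the true leading term. Lemma \ref{hard} needs only $\lg w=(2+o(1))m$, and it loses $O(1)$ bits for the whole group. Telescoping a variance over scales, as in (\ref{tele}), is a standard device, used for example in selective prediction \cite{Dru,QV}. What gives the sharp constant here is (\ref{pattern}), which charges a jump to all ancestors of its edge.

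The closest upper bounds are those of \cite{BBPV,BBPV2}. The hollow trie of \cite{BBPV2} keeps the same information as the reduced tree of \cite{Duda}. The asymptotically smallest structures in these papers form buckets of about $\lg w$ consecutive keys. They store the rank in the bucket as a label, and spend a further $O(1)$ bits per key on finding the bucket. Our classes need not consist of consecutive keys, their sizes vary, and one stored depth serves many of them. This is what reaches the optimal linear term. Recursive splitting with stored seed numbers is familiar from RecSplit \cite{EGV}.

\section{Conclusions}

For sparse sets with $\lg\lg(u/n)=o(n)$, the worst-case cost of distinguishing keys in order is $\lg\lg\lg(u/n)-1+o(1)$ bits per key. It is now known to the same precision, $o(1)$ bits per key, as the cost of minimal perfect hashing, or of attaching large updatable values to keys \cite{HKLZ}. For long keys the relevant parameter is the number of nodes per key in the minimal prefix tree.

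The result is asymptotic. The error terms decrease very slowly, and we do not claim a practical gain for 64-bit keys. The theorem also gives no exact constant when $\sigma$ is bounded, as it is for random hash values. There the optimum lies between $\lg e$ and about 2.33275 bits per key, and about 2.915 bits are achieved with constant query time \cite{FLSV}. We leave its value open.

\begin{table}[ht]
\centering
\caption{Asymptotic cost in bits per key. The last two rows assume that $\ell\to\infty$ and $\ell=o(n)$, and the last one also that $w\ge\lg n+\sigma/2$.}
\label{tb}
\medskip
\small
\begin{tabular}{|l|l|c|c|}\hline
keys&numbering&bits per key&source\\\hline\hline
arbitrary&any order&$\lg e$&\cite{Meh,FK}\\
random hash values&ranks&at most about $2.33275$&\cite{Duda}\\
arbitrary&ranks&$\Theta(\min\{\lg\lg\lg(u/n),\lg n\})$&\cite{BBPV,AFK,Kos}\\\hline
arbitrary&ranks&$\lg\lg\lg(u/n)-1+o(1)$&Theorem \ref{main}\\
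at most $\sigma n$ tree nodes&ranks&$\lg\lg\sigma-1+o(1)$&Theorem \ref{main}\\\hline
\end{tabular}
\end{table}

\end{document}
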